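\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}
\title{A Short Proof of the Performance Limit of Decentralized Caching in Two-layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a two-layer caching network in which a server reaches its users through helpers, with at least as many files as users. Zhang, Wang, Xiao, Wu, Liang, and Li showed that their decentralized hybrid caching scheme meets the cut-set bounds of both layers simultaneously, up to a multiplicative factor $\frac{1}{48}$ and an additive term $4$. Their proof treats seventeen ranges of the memory sizes for the first layer and two for the second. We replace these nineteen estimates by one elementary inequality. Each user divides its memory equally between the two components of the scheme, one number then governs both the server rate and the choice of the cut, and the second layer becomes a special case of the first. The proof is self-contained and improves the constants to $\frac{1}{16}$ and $1$. It gives the same constants for the earlier scheme of Karamchandani, Niesen, Maddah-Ali, and Diggavi.
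\end{abstract}

\section{Introduction}

Popular contents such as videos are requested repeatedly, and storing them near the users in advance relieves a network at peak hours. Maddah-Ali and Niesen showed that such caches also allow one coded message to serve users with different requests. For a single-layer network, they gave a centralized scheme \cite{MN14} and a decentralized scheme \cite{MN15}, and proved that both are within a constant factor of a cut-set bound.

Karamchandani, Niesen, Maddah-Ali, and Diggavi \cite{KNMD} placed a layer of helpers, with their own caches, between the server and the users. Their generalized scheme shares the memory between scheme A, which codes within each layer, and scheme B, which codes across the layers. They proved that it is approximately optimal in both layers at once, with multiplicative and additive constants $\frac{1}{60}$ and $16$. Zhang \emph{et al.} \cite{ZWX} observed that a helper need not recover the bits that the requesting user already holds. They called the resulting refinement of scheme A the S\&C scheme, and combined it with scheme B into a hybrid scheme. Their main theorem \cite[Theorem 1]{ZWX} establishes the constants $\frac{1}{48}$ and $4$ for the hybrid scheme.

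Both proofs partition the plane of the two memory sizes and compare upper and lower bounds on each piece. In \cite{ZWX}, this takes four pairs of memory-sharing parameters and nineteen cases. We show that the partition is unnecessary.

\subsection{Main contributions}

Let there be $K_1$ helpers with $K_2$ users each, and $N\geq K_1K_2$ files. Let $p,q\in[0,1]$ be the fractions of the library that a helper and a user can store. We prove the theorem of \cite{ZWX}, for the same scheme and against the same lower bounds, with the constants $\frac{1}{16}$ and $1$. The proof rests on three observations.

\begin{itemize}
\item If each user gives half of its memory to each component of the hybrid scheme, the helper rate is at most $\min\{K_2,2/q\}$ however the files are split. The split can thus be chosen for the server alone, and this yields a server rate of at most $(1-p)x$, where
\begin{equation}\nonumber
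x=\min\left\{K_1K_2,\frac{K_2}{p},\frac{2(1-p)}{q}\right\}.
\end{equation}

\item One chain of cuts suffices: add the users of one helper one by one, and then add whole helpers. If $x\geq 5$, the chain contains a cut with between $x/10$ and $x/5$ users. This cut gives the lower bound $(1-p)x/16$, whichever entry attains the minimum. If $x<5$, the additive term absorbs the rate.

\item The inequality needed for the second layer is the inequality for the first layer with $K_1=1$ and $p=0$.
\end{itemize}

Appendices A and B carry out these steps and replace Appendices A--C of \cite{ZWX}. The achievable rates and the cut-set bounds are not new. We include their short derivations so that the proof uses no lemma from \cite{KNMD} or \cite{ZWX}.

\subsection{Related works}

The closest works are \cite{KNMD} and \cite{ZWX}. Scheme B, the memory sharing with parameters $(\alpha,\beta)$, and the two-layer cut-set bounds are due to \cite{KNMD}. So is the idea of a constant $\beta$, since the pair $(p,\frac14)$ is used there in one regime. The pairs $(p,\frac12)$ and $(1,1)$ are among the candidates of \cite{ZWX}, and the cuts in our chain occur in individual cases of that paper. Taking the size of a cut proportional to the rate to be matched goes back to \cite{MN14,MN15}, and \cite[Appendix C]{ZWX} does so for the second layer. What we add is the use of $\beta=\frac12$ at all memory sizes, and a single estimate of the cuts relative to $1-p$.

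Later works on two-layer networks pursue other goals. Wang \emph{et al.} \cite{WWCC} let the layers transmit concurrently and approximated the optimal delay. Kong, Wu, and Cheng \cite{KWC} designed centralized schemes whose server rate is optimal under uncoded placement at certain memory sizes, and Pandey, Rajput, and Rajan \cite{PRR} studied coded placement. For a single layer, stronger converse bounds reduce the gap to about $2$ \cite{YMA}. None of these results is needed here.

\section{System Model}

A server holds $N$ independent files, each consisting of $F$ uniformly random bits. An error-free broadcast link joins it to the helpers $H_1,\dots,H_{K_1}$, and a separate such link joins $H_i$ to its users $U_{i,1},\dots,U_{i,K_2}$. A helper can store $M_1F$ bits and a user can store $M_2F$ bits. We assume throughout that
\begin{equation}
N\geq K_1K_2,\quad p\triangleq\frac{M_1}{N}\in[0,1],\quad q\triangleq\frac{M_2}{N}\in[0,1].
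\label{assume}
\end{equation}
These are the assumptions of \cite{ZWX}, where the first is stated in Appendices B and C. That paper also requires $K_1,K_2\geq2$, whereas we allow all $K_1,K_2\geq1$.

The caches are filled in a placement phase, before the requests are known. In the delivery phase, every user requests one file. The server broadcasts a message, each helper broadcasts a function of this message and its cache, and each user decodes from its helper's message and its own cache. The requests and all random choices of the scheme are independent of the files and known to all nodes.

A pair $(R_1,R_2)$ is \emph{achievable} if, as $F\to\infty$, server messages of $R_1F+o(F)$ bits and helper messages of $R_2F+o(F)$ bits give vanishing error probability for every request vector. We write $\mathcal R^\star$ for the closure of the set of achievable pairs.

With $[a]^+=\max\{a,0\}$, the rates below are expressed through
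\begin{equation}
\gamma(z,K)\triangleq\sum_{k=1}^{K}\left([1-z]^+\right)^k,\qquad z\geq0.
\label{gamma}
\end{equation}
This function is nonincreasing in $z$, equals $\frac{1-z}{z}\left(1-(1-z)^K\right)$ for $0<z\leq1$, and vanishes for $z\geq1$. Bounding the sum by $K$ times its first term, or by the infinite series, gives
\begin{equation}
\gamma(z,K)\leq[1-z]^+\min\left\{K,\frac1z\right\}.
\label{gamma_bound}
\end{equation}
Here and elsewhere, an entry of a minimum is omitted if its denominator is zero.

\section{S\&C caching scheme}

In this section, we state the rates of the S\&C scheme of \cite{ZWX} and then derive them from the single-layer delivery of \cite{MN15}.

\subsection{Principle and results}

The server supplies each helper with the requested bits that its users lack. The helper then acts as a server for these users.

\begin{lemma}[\cite{ZWX}]\label{lem_SC}
The S\&C scheme achieves
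\begin{equation}
(R_1,R_2)=\big(K_2(1-q)\gamma(p,K_1),\ \gamma(q,K_2)\big).
\label{rate_SC}
\end{equation}
\end{lemma}

\subsection{Placement and delivery}

\subsubsection{A single layer}
Let each of $K$ receivers independently store a uniformly random fraction $z\in[0,1]$ of every file. Receiver $k$ wants a set $B_k$ of $\ell F+o(F)$ bits of one file, whose positions are independent of these caches. Let $V_{k,T}$ consist of the bits of $B_k$ stored by exactly the receivers in $T$. For each nonempty set $S$ of receivers, form
\begin{equation}\nonumber
X_S=\bigoplus_{k\in S}V_{k,S\setminus\{k\}},
\end{equation}
padding the summands with zeros to equal length. A receiver $k\in S$ stores every summand except its own. It therefore recovers $B_k$ from its cache and the $X_S$ with $k\in S$.

By the law of large numbers, the length of $X_S$ divided by $F$ tends in probability to $\ell z^{|S|-1}(1-z)^{K-|S|+1}$. By the binomial theorem, the sets $S$ with least element $k$ contribute $\ell(1-z)^k$ in total. Hence the $X_S$ needed by the first $J$ receivers, or by symmetry any $J$ given receivers, have total rate
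\begin{equation}
\ell\,\gamma(z,J).
\label{single}
\end{equation}

\subsubsection{Two layers}
Each helper stores a random fraction $p$ of every file and each user a random fraction $q$, all independently. For each $j\leq K_2$, the server applies the delivery above to the helpers, where $H_i$ wants the bits that $U_{i,j}$ requests and lacks. Here $\ell=1-q$, so the total rate is $K_2(1-q)\gamma(p,K_1)$. Next, $H_i$ applies the delivery to its users with $\ell=1$, at rate $\gamma(q,K_2)$. It can do so because each summand $V_{j,S\setminus\{j\}}$ consists of bits that $U_{i,j}$ requests and lacks. This proves Lemma~\ref{lem_SC}.

\section{Hybrid caching and its performance limit}

We now recall scheme B and the hybrid scheme, and then prove the main theorem.

\subsection{Caching scheme B of \cite{KNMD}}

Scheme B leaves the helper caches unused. The server applies the single-layer delivery to all $K_1K_2$ users, and each helper forwards the $X_S$ needed by its own users. By (\ref{single}) with $J=K_1K_2$ and with $J=K_2$, this achieves
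\begin{equation}
(R_1,R_2)=\big(\gamma(q,K_1K_2),\ \gamma(q,K_2)\big).
\label{rate_B}
\end{equation}

\subsection{Hybrid caching scheme}

\subsubsection{Principle and results}
Fix $\alpha,\beta\in[0,1]$. A fraction $\alpha$ of every file is delivered by the S\&C scheme, using all of the helper memory and a fraction $\beta$ of the user memory. The rest is delivered by scheme B, using the remaining user memory.

\begin{lemma}[\cite{ZWX}]\label{lem_H}
The hybrid scheme achieves
\begin{align}
R_1^H(\alpha,\beta)={}&\alpha K_2\left[1-\frac{\beta q}{\alpha}\right]^+\gamma\left(\frac p\alpha,K_1\right)\nonumber\\
&+(1-\alpha)\,\gamma\left(\frac{(1-\beta)q}{1-\alpha},K_1K_2\right),\label{R1H}\\
R_2^H(\alpha,\beta)={}&\alpha\,\gamma\left(\frac{\beta q}{\alpha},K_2\right)\nonumber\\
&+(1-\alpha)\,\gamma\left(\frac{(1-\beta)q}{1-\alpha},K_2\right),\label{R2H}
\end{align}
where, for $\alpha\in\{0,1\}$, the terms of the empty part are zero.
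\end{lemma}

\begin{IEEEproof}
Helpers and users can store fractions $p/\alpha$ and $\beta q/\alpha$ of the first part, and users can store a fraction $(1-\beta)q/(1-\alpha)$ of the second. A node whose fraction exceeds one stores the whole part. Insert these fractions in (\ref{rate_SC}) and (\ref{rate_B}), and add the rates with weights $\alpha$ and $1-\alpha$.
\end{IEEEproof}

\subsubsection{Performance limit}
We compare the two regions defined in \cite{ZWX}, omitting their arguments $(M_1,M_2)$.

\begin{definition}
The rate region of the hybrid scheme is
\begin{equation}\nonumber
\mathcal R^H=\left\{\big(R_1^H(\alpha,\beta),R_2^H(\alpha,\beta)\big):\alpha,\beta\in[0,1]\right\}+\mathbb R_+^2.
\end{equation}
\end{definition}

\begin{definition}
The cut-set region is $\mathcal R=\{(R_1^{lb},R_2^{lb})\}+\mathbb R_+^2$, where, with maxima over integers,
\begin{align}
R_1^{lb}&=\max_{\substack{1\leq s_1\leq K_1\\ 1\leq s_2\leq K_2}}\frac{s_1s_2(1-s_1p-s_1s_2q)}{1+s_1s_2/N},\label{R1lb}\\
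R_2^{lb}&=\max_{1\leq t\leq K_2}\frac{t(1-tq)}{1+t/N}.\label{R2lb}
\end{align}
\end{definition}

These are the bounds (17) and (18) of \cite{ZWX}, written in terms of $p$ and $q$. In the theorem, constants are subtracted from both coordinates.

\begin{theorem}\label{main}
For $K_1,K_2\geq1$, $N\geq K_1K_2$, and $0\leq M_1,M_2\leq N$,
\begin{equation}
\mathcal R^H\subset\mathcal R^\star\subset\mathcal R\subset\frac1{16}\mathcal R^H-1.
\label{limit}
\end{equation}
In particular, $\mathcal R^H\subset\mathcal R\subset\frac1{48}\mathcal R^H-4$.
\end{theorem}

\begin{IEEEproof}
The first inclusion is Lemma~\ref{lem_H}. The second is the cut-set argument, given in Appendix C. For the third, put
\begin{align}
x&=\min\left\{K_1K_2,\frac{K_2}{p},\frac{2(1-p)}{q}\right\},\label{x}\\
R_1^{ub}&=(1-p)x,\qquad R_2^{ub}=\min\left\{K_2,\frac2q\right\}.\label{ub}
\end{align}
Appendix A gives an $\alpha^*\in\{p,1\}$ such that $R_i^H(\alpha^*,\frac12)\leq R_i^{ub}$ for both $i=1,2$. Appendix B proves
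\begin{equation}
R_1^{lb}\geq\frac1{16}R_1^{ub}-1
\label{gap}
\end{equation}
for all parameters satisfying (\ref{assume}). Replacing $K_1$ by $1$ and $p$ by $0$ preserves (\ref{assume}), turns $R_1^{lb}$ into $R_2^{lb}$, and turns $R_1^{ub}$ into $R_2^{ub}$. Thus (\ref{gap}) also gives $R_2^{lb}\geq\frac1{16}R_2^{ub}-1$, and
\begin{equation}\nonumber
R_i^{lb}\geq\frac1{16}R_i^H\left(\alpha^*,\tfrac12\right)-1,\qquad i=1,2.
\end{equation}
This is the third inclusion. Since the rates are nonnegative, the inequalities remain true with $\frac1{48}$ and $4$.\footnote{In \cite{ZWX}, $\gamma$ is extended beyond $z=1$ by the positive part of its closed form. Read literally, this is positive for $z>2$ and even $K$, although nothing has to be sent. The theorem holds under that reading too. The rates are then no smaller, so they are achievable. At $(\alpha^*,\frac12)$ the helper fraction is at most one. If a user fraction exceeds one, change $\beta$ to move the surplus to the other part. This increases neither (\ref{R1H}) nor (\ref{R2H}). As $q\leq1$, all fractions are then at most one, and the two readings agree.}
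\end{IEEEproof}

\begin{remark}[Comparison with \cite{KNMD} and \cite{ZWX}]
The generalized scheme of \cite{KNMD} has the rates (\ref{R1H}) and (\ref{R2H}) without the factor $[1-\beta q/\alpha]^+$. Appendix A bounds this factor by one, so Theorem~\ref{main} holds for that scheme as well. The factor represents the cross-layer caching gain, which \cite[Remark 3]{ZWX} names as one source of its improved constants. This gain can lower the server rate, but it is not needed to reach those constants or ours.
\end{remark}

\begin{remark}[The additive term]
No absolute constant $c>0$ gives $\mathcal R\subset c\,\mathcal R^H$. To see this, take $p=q=\frac12$ as in \cite[Example 2]{KNMD}, so that $R_1^{lb}=0$ and $R_2^{lb}\leq\frac12$. The first term of (\ref{R1H}) vanishes only if $\alpha\leq\frac12$, and the second only if $\alpha\geq\frac{1+\beta}2$. Hence $R_1^H=0$ forces $(\alpha,\beta)=(\frac12,0)$, where $R_2^H\geq K_2/2$.
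\end{remark}

\section{Conclusions}

For two-layer networks with at least as many files as users, we gave a short proof that hybrid caching is approximately optimal in both layers simultaneously. An equal division of the user memory and one estimate along a chain of cuts take the place of the earlier case analysis. The resulting constants are $\frac1{16}$ and $1$, and we have not tried to optimize them.

\appendices

\section{Upper Bounds $R_1^{ub}$ and $R_2^{ub}$}

With $\beta=\frac12$, the user fraction of each nonempty part is at least $q/2$. Hence, by (\ref{R2H}) and (\ref{gamma_bound}), every $\alpha$ satisfies
\begin{equation}\nonumber
R_2^H\left(\alpha,\tfrac12\right)\leq\gamma\left(\frac q2,K_2\right)\leq R_2^{ub}.
\end{equation}

For $\alpha=1$, the second term of (\ref{R1H}) vanishes, and
\begin{equation}\nonumber
R_1^H\left(1,\tfrac12\right)\leq K_2\gamma(p,K_1)\leq(1-p)\min\left\{K_1K_2,\frac{K_2}p\right\}.
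\end{equation}
This is at most $(1-p)x$ if $p=1$ or $q=0$, and we then take $\alpha^*=1$. Otherwise, consider also $\alpha=p$. The helpers now store the whole first part, so the first term of (\ref{R1H}) vanishes, and
\begin{align}\nonumber
R_1^H\left(p,\tfrac12\right)&=(1-p)\,\gamma\left(\frac q{2(1-p)},K_1K_2\right)\\
&\leq(1-p)\,\frac{2(1-p)}q.\nonumber
\end{align}
The better of these two choices is an $\alpha^*$ with $R_1^H(\alpha^*,\frac12)\leq(1-p)x=R_1^{ub}$.

\section{Gap between the Upper and Lower Bounds}

We prove (\ref{gap}). If $x<5$, the choice $s_1=s_2=1$ in (\ref{R1lb}) gives
\begin{equation}\nonumber
R_1^{lb}\geq\frac{1-p-q}{1+1/N}\geq-p=(1-p)-1\geq\frac{(1-p)x}{16}-1.
\end{equation}

Let $x\geq5$, and let $(s_1,s_2)$ run through the chain
\begin{equation}\nonumber
(1,1),\ (1,2),\ \dots,\ (1,K_2),\ (2,K_2),\ \dots,\ (K_1,K_2).
\end{equation}
The product $s=s_1s_2$ starts at $1\leq x/5$, ends at $K_1K_2\geq x$, and at most doubles at each step. The last pair with $s\leq x/5$ therefore has
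\begin{equation}\nonumber
u\triangleq\frac sx\in\left[\frac1{10},\frac15\right].
\end{equation}
The three entries of (\ref{x}), together with $K_1K_2\leq N$, give
\begin{equation}
\frac sN\leq u,\qquad\frac{sp}{K_2}\leq u,\qquad sq\leq2u(1-p).
\label{three}
\end{equation}
Moreover,
\begin{equation}
1-s_1p\geq(1-p)(1-u).
\label{helper}
\end{equation}
This is clear if $s_1=1$. Otherwise $s_2=K_2$, and $s_1p=sp/K_2\leq u$. By (\ref{three}) and (\ref{helper}), we have $1-s_1p-sq\geq(1-p)(1-3u)\geq0$. Substituting in (\ref{R1lb}),
\begin{equation}\nonumber
R_1^{lb}\geq(1-p)x\cdot\frac{u(1-3u)}{1+u}\geq\frac{(1-p)x}{16}.
\end{equation}
The last step holds because $16u(1-3u)-(1+u)$ is concave and takes the positive values $\frac1{50}$ and $\frac2{25}$ at $u=\frac1{10}$ and $u=\frac15$. This proves (\ref{gap}).

\section{Lower Bounds $R_1^{lb}$ and $R_2^{lb}$}

The argument is that of \cite{MN14,KNMD}. Let $(R_1,R_2)$ be achievable. Select $s_1$ helpers and $s_2$ users of each, and put $s=s_1s_2$. Choose $\lceil N/s\rceil$ request vectors under which these users together request every file. The corresponding server messages and the selected helper caches determine the messages of the selected helpers. Together with the selected user caches, they thus determine all $N$ files with vanishing error probability. Fano's inequality, conditioned on the random choices of the scheme, gives as $F\to\infty$
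\begin{equation}\nonumber
N\leq\lceil N/s\rceil R_1+s_1M_1+sM_2.
\end{equation}
Since $\lceil N/s\rceil\leq(N+s)/s$, we obtain $R_1\geq R_1^{lb}$. In the same way, the caches of $t$ users of one helper and $\lceil N/t\rceil$ messages of that helper determine all files. Hence $N\leq\lceil N/t\rceil R_2+tM_2$, and $R_2\geq R_2^{lb}$. As $\mathcal R$ is closed, $\mathcal R^\star\subset\mathcal R$.

\end{document}
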